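# A Short Proof of the Convergence of General Viscosity Approximations for Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of X. Li, Huang, and Kim (2011) on implicit viscosity approximation of common fixed points of a nonexpansive semigroup in a Hilbert space. One elementary inequality replaces the ergodic lemma of the original proof, and the averaging times need only stay away from zero. The approximations exist and are unique for small parameters if the strongly positive operator is self-adjoint or if $\gamma<\bar\gamma$. Examples show that this assertion needs such provisos, which the original statement omits. Strong convergence is proved without them, for any choice of solutions.

## 1. Introduction

Let $H\neq\{0\}$ be a real Hilbert space, and let $A$ be a bounded linear operator on $H$ which is *strongly positive* with coefficient $\bar\gamma>0$:

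$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\qquad x\in H.\tag{1.1}$$

By a *modulus* we mean a strictly increasing function on $[0,\infty)$ that vanishes at $0$. Given a modulus $\phi$, a mapping $f:H\to H$ is *$\phi$-strongly pseudocontractive* if

$$\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|,\qquad x,y\in H.\tag{1.2}$$

It is *pseudocontractive* if (1.2) holds with $\phi=0$, and *nonexpansive* if it is $1$-Lipschitzian.

Let $\Gamma=\{T(s):s\ge0\}$ be a *nonexpansive semigroup* on $H$. Thus every $T(s)$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. The set $F(\Gamma)$ of common fixed points is assumed nonempty throughout. The means

$$S(t)x=\frac1t\int_0^tT(s)x\,ds,\qquad t>0,\tag{1.3}$$

are nonexpansive and fix every point of $F(\Gamma)$.

Implicit approximation of fixed points goes back to Browder [2], and Shioji and Takahashi [11] applied it to the means (1.3). Marino and Xu [9] brought in the operator $A$, for a single nonexpansive mapping and a contraction $f$. S. Li et al. [5] then studied the process

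$$x_n=(I-\alpha_nA)S(t_n)x_n+\alpha_n\gamma f(x_n),\qquad \alpha_n\in(0,1],\ t_n>0.\tag{1.4}$$

The main theorem of X. Li, Huang, and Kim [6, Theorem 3.1] allows $f$ to be Lipschitzian and $\phi$-strongly pseudocontractive, with $\phi(r)\to\infty$ as $r\to\infty$, and $0<\gamma\le\bar\gamma$. It states that (1.4) is well defined and that, if $\alpha_n\to0$ and $t_n\to\infty$, then $\{x_n\}$ converges strongly to the unique solution of the variational inequality

$$x^*\in F(\Gamma),\qquad\langle\gamma f(x^*)-Ax^*,x^*-p\rangle\ge0\quad\text{for all }p\in F(\Gamma).\tag{1.5}$$

The same paper treats pseudocontractive $f$ with $\gamma<\bar\gamma$, as well as the process

$$x_n=(I-\alpha_nA)T(t_n)x_n+\alpha_n\gamma f(x_n).\tag{1.6}$$

The proof in [6] quotes four results: a norm estimate from [9], a fixed point theorem of Liu and Kang [8], the demiclosedness principle, and the uniform ergodic lemma of Shimizu and Takahashi [10]. The last says that, on bounded sets, $S(t)x$ is nearly fixed by $T(h)$ when $t$ is large. Even with the sharper Hilbert space estimates for means (see [4, Section 4]), this route needs $t_n\to\infty$, and it must then carry the information back from $S(t_n)x_n$ to $x_n$.

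We show that no ergodic argument is needed. Lemma 2.1 bounds $\|x-T(h)x\|$ directly in terms of $x-S(t)x$, with a constant independent of $t$. Its proof is the triangle inequality, integrated once. Beyond basic Hilbert space facts, we use only the contraction principle and the weak sequential compactness of balls.

The closest earlier result known to us is that of Suzuki [13], who proved Browder's convergence theorem for the mean over one *fixed* interval. Lemma 2.1 can be viewed as a quantitative form, uniform in $t$, of the principle that a fixed point of an average is a common fixed point (see Bruck [3] and [13]). We have not found the inequality in the literature. The passage from weak cluster points to strong limits is the usual one [2, 6, 9].

One correction to [6] is necessary. Its proof that (1.4) is well defined discards finitely many indices and uses the estimate $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$. This estimate holds for self-adjoint $A$ and small $\alpha_n$, but it does not follow from (1.1). Read literally, the assertion of well-definedness is false (Example 3.5). We prove it for small $\alpha_n$ when $A$ is self-adjoint or $\gamma<\bar\gamma$. Our convergence proof needs neither condition.

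## 2. Preliminaries

If $T$ is nonexpansive and $u=(x-Tx)-(y-Ty)$, then $\|(x-y)-u\|\le\|x-y\|$. Squaring gives the standard inequality (see [1, Chapter 4])

$$\|u\|^2\le2\langle u,x-y\rangle.\tag{2.1}$$

**Lemma 2.1.** *For $x\in H$, $p\in F(\Gamma)$, $t>0$, and $0\le h\le t$,*

$$\|x-T(h)x\|^2\le12\,\langle x-S(t)x,\,x-p\rangle.\tag{2.2}$$

*Proof.* Put $d(s)=\|x-T(s)x\|$. Since $\|T(s)x-T(h)x\|\le d(|s-h|)$, the triangle inequality gives

$$d(h)^2\le2d(s)^2+2d(|s-h|)^2.\tag{2.3}$$

As $s$ runs over $[0,t]$, the number $|s-h|$ covers $[0,t]$ at most twice. Integrating (2.3), and then using (2.1) with $y=p$, we obtain

$$t\,d(h)^2\le6\int_0^td(s)^2\,ds\le12\int_0^t\langle x-T(s)x,x-p\rangle\,ds.\qquad\square$$

For a modulus $\psi$, call $G:H\to H$ *$\psi$-monotone* if

$$\langle Gx-Gy,x-y\rangle\ge\psi(\|x-y\|)\|x-y\|,\qquad x,y\in H.$$

The next lemma is known, and we include its proof to keep the paper self-contained. For the subdivision in (i), see Liu, Moursi, and Vanderwerff [7, Proposition 4.1]. The contraction in (ii) is Zarantonello's [14].

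**Lemma 2.2.** *Let $G$ be $\psi$-monotone.*

*(i) If $r=\|x-y\|$, then $\langle Gx-Gy,x-y\rangle\ge\psi(1)(r-1)r$.*

*(ii) If $G$ is $L$-Lipschitzian, then it has exactly one zero.*

*Proof.* (i) We may assume $r\ge1$. Cut the segment from $y$ to $x$ into $\lfloor r\rfloor$ equal pieces. Each piece $[a,b]$ has length at least $1$, so $\langle Gb-Ga,x-y\rangle\ge\psi(1)r$. Add these inequalities.

(ii) For $k\ge1$ and $\lambda=1/(k(L+1)^2)$, expanding the square shows that $I-\lambda(G+I/k)$ has Lipschitz constant at most $(1-\lambda/k)^{1/2}<1$. Its fixed point $u_k$ satisfies $Gu_k=-u_k/k$. By (i) with $y=0$, we have $\psi(1)(\|u_k\|-1)\le\|G0\|$. Hence $\{u_k\}$ is bounded and $Gu_k\to0$. The inequality $\psi(\|x-y\|)\le\|Gx-Gy\|$ now shows that $\{u_k\}$ is Cauchy, so its limit is a zero of $G$. The same inequality gives uniqueness. $\square$

## 3. Main Results

In this section $f:H\to H$ is Lipschitzian, and one of the following holds:

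- **(a)** $f$ is $\phi$-strongly pseudocontractive and $0<\gamma\le\bar\gamma$;
- **(b)** $f$ is pseudocontractive and $0<\gamma<\bar\gamma$ (we then put $\phi=0$).

In both cases $\psi(r)=(\bar\gamma-\gamma)r+\gamma\phi(r)$ is a modulus, and $B=A-\gamma f$ is Lipschitzian and $\psi$-monotone by (1.1) and (1.2).

**Theorem 3.1.** *Assume (a) or (b).*

*(i) Equation (1.4) has exactly one solution $x_n$ if $A$ is self-adjoint and $\alpha_n\le\|A\|^{-1}$. The same is true for arbitrary $A$ if $\alpha_n<2(\bar\gamma-\gamma)/\|A\|^2$.*

*(ii) Suppose that $\alpha_n\to0$, that $\liminf t_n>0$, and that $x_n$ solves (1.4) for all large $n$. Then (1.5) has exactly one solution $x^*$, and $x_n\to x^*$ strongly.*

*Proof.* Write $S_n=S(t_n)$.

(i) The solutions are the zeros of the Lipschitzian mapping $G=I-(I-\alpha_nA)S_n-\alpha_n\gamma f$. With $r=\|x-y\|$, (1.2) gives

$$\langle Gx-Gy,x-y\rangle\ge\big(\kappa r+\alpha_n\gamma\phi(r)\big)r,\qquad\kappa=1-\alpha_n\gamma-\|I-\alpha_nA\|.$$

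In the first case $0\le I-\alpha_nA\le(1-\alpha_n\bar\gamma)I$, so $\kappa\ge\alpha_n(\bar\gamma-\gamma)$. In the second case $\|I-\alpha_nA\|^2\le1-2\alpha_n\bar\gamma+\alpha_n^2\|A\|^2$, so $\kappa\ge\alpha_n(\bar\gamma-\gamma)-\alpha_n^2\|A\|^2/2>0$. In either case $\kappa r+\alpha_n\gamma\phi(r)$ is a modulus, and Lemma 2.2(ii) applies.

(ii) *Step 1: the basic estimate.* With $e_n=x_n-S_nx_n$, equation (1.4) reads

$$Bx_n=Ae_n-e_n/\alpha_n.\tag{3.1}$$

Let $p\in F(\Gamma)$ and $r_n=\|x_n-p\|$. By (2.1), $\langle e_n,x_n-p\rangle\ge\|e_n\|^2/2$. Therefore

$$\langle Bx_n,x_n-p\rangle\le\|A\|\,\|e_n\|\,r_n-\frac{\|e_n\|^2}{2\alpha_n}\le\frac{\alpha_n}{2}\|A\|^2r_n^2.\tag{3.2}$$

Lemma 2.2(i) then yields $\psi(1)(r_n-1)\le\|Bp\|+\alpha_n\|A\|^2r_n/2$. Since $\alpha_n\to0$, the sequence $\{x_n\}$ is bounded. So is $\{Bx_n\}$, and (3.1) gives $\|e_n\|=O(\alpha_n)$.

Every subsequence of $\{x_n\}$ has a weakly convergent subsequence. Fix one, with weak limit $w$, and take all limits below along it.

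*Step 2: $w\in F(\Gamma)$.* Let $0\le h<\liminf t_n$. By Lemma 2.1, $u_n:=x_n-T(h)x_n\to0$. For $v=w-T(h)w$, (2.1) gives

$$\|u_n-v\|^2\le2\langle u_n-v,x_n-w\rangle\to0.\tag{3.3}$$

Thus $T(h)w=w$. Every member of $\Gamma$ is a power of such a $T(h)$, so $w\in F(\Gamma)$.

*Step 3: conclusion.* Taking $p=w$ in (3.2), we get

$$\psi(\|x_n-w\|)\|x_n-w\|\le\frac{\alpha_n}{2}\|A\|^2\|x_n-w\|^2-\langle Bw,x_n-w\rangle\to0.$$

Hence $x_n\to w$ strongly. Passing to the limit in (3.2) gives $\langle Bw,w-p\rangle\le0$ for every $p\in F(\Gamma)$, which says that $w$ solves (1.5). Any two solutions $w,w'$ satisfy $\langle Bw-Bw',w-w'\rangle\le0$ and therefore coincide. So every subsequence of $\{x_n\}$ has a further subsequence converging strongly to the unique solution $x^*$, and the whole sequence converges to $x^*$. $\square$

**Remark 3.2.** Cases (a) and (b) give Theorems 3.1 and 3.2 of [6], with well-definedness corrected as explained in Section 1. The hypothesis $\phi(r)\to\infty$ is not used, and $t_n\to\infty$ is weakened to $\liminf t_n>0$. The proof of (i) works whenever the estimate $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$ used in [6] is valid.

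Outside Step 2, we used only that $S_n$ is nonexpansive and fixes the points of $F(\Gamma)$. The other convergence results of [6] therefore need only a change in that step.

**Corollary 3.3.** *Assume (a) or (b), and let $T:H\to H$ be nonexpansive with nonempty fixed point set $F$. Then Theorem 3.1 holds with $S(t_n)$ replaced by $S_n=\frac1{n+1}\sum_{j=0}^nT^j$, with $F(\Gamma)$ replaced by $F$, and with the condition on $t_n$ omitted.*

*Proof.* Put $d(j)=\|x-T^jx\|$ and sum (2.3), with $h=1$, over $s=0,\dots,n$. As in Lemma 2.1, this gives $\|x-Tx\|^2\le12\langle x-S_nx,x-p\rangle$ for $n\ge1$ and $p\in F$. Now use (3.3) with $T$ in place of $T(h)$. $\square$

For the process (1.6), we use the device of Suzuki [12], who approximates a given time by multiples of $t_n$.

**Theorem 3.4.** *Assume (a) or (b). Then Theorem 3.1(i) holds for (1.6). Suppose that $t_n>0$, $t_n\to0$, $\alpha_n/t_n\to0$, and that $x_n$ solves (1.6) for all large $n$. Then $\{x_n\}$ converges strongly to the unique solution of (1.5).*

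*Proof.* Take $S_n=T(t_n)$ in the proof of Theorem 3.1. In Step 2, let $h\ge0$ and $s_n=\lfloor h/t_n\rfloor t_n$, so that $s_n\to h$. Put $u_n=x_n-T(s_n)x_n$ and $v_n=w-T(s_n)w$. Telescoping gives $\|u_n\|\le(h/t_n)\|e_n\|\to0$, and continuity of the orbit gives $v_n\to w-T(h)w$. Hence (3.3) holds with $v_n$ in place of $v$, and $T(h)w=w$. $\square$

The last example is not needed for the proofs. It shows that the provisos in Theorem 3.1(i) cannot simply be deleted.

**Example 3.5.** (1) *Existence can fail for large $\alpha_n$.* Take $H=\mathbb R$, $A=2I$, $\gamma=\bar\gamma=2$, $T(s)x=e^{-s}x$, and $\alpha_1=1$. Then $S(t_1)=\sigma I$ with $0<\sigma<1$. For the contraction $f(x)=(1+\sigma)x/2+1$, equation (1.4) with $n=1$ becomes $x=x+2$.

(2) *Uniqueness can fail for all large $n$ if $A$ is not self-adjoint and $\gamma=\bar\gamma$.* Regard complex $\ell^2$, with unit vectors $\delta_k$, as a real Hilbert space. Let

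$$A=(1+i)I,\qquad\gamma=\bar\gamma=1,\qquad T(s)\delta_k=e^{is/k^2}\delta_k,\qquad\alpha_n=1/n,\qquad t_n=n,$$

where $T(s)$ is complex linear. Then $F(\Gamma)=\{0\}$ and $S(n)\delta_n=\sigma_n\delta_n$, where $\sigma_n=1+\frac{i}{2n}-\frac1{6n^2}+O(n^{-3})$. Define real numbers $\rho_n,c_n$ by

$$\rho_n+ic_n=(n-1-i)\sigma_n-(n-1).$$

Then $\rho_n=\frac1{3n}+O(n^{-2})$ and $c_n\to-\frac12$. Let $C$ be the diagonal operator with entries $c_k$, let $m(x)=\min\{\|x\|,1\}$, and set

$$f(x)=x-iCx-m(x)x.$$

This mapping is Lipschitzian, $\langle iCx,x\rangle=0$, and

$$\langle m(x)x-m(y)y,x-y\rangle=\frac{m(x)+m(y)}2\|x-y\|^2+\frac{m(x)-m(y)}2\big(\|x\|^2-\|y\|^2\big).$$

The last term is nonnegative, and $m(x)+m(y)\ge m(x-y)$. So (1.2) holds with $\phi(r)=\frac12r\min\{r,1\}$, and all hypotheses of [6, Theorem 3.1] are met. However, (1.4) reads $nx=(n-1-i)S(n)x+f(x)$. For all large $n$ we have $0<\rho_n<1$, and both $0$ and $\rho_n\delta_n$ are solutions.

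**Remark 3.6.** Theorem 3.4 gives Theorems 3.6 and 3.8 of [6], with the same correction concerning well-definedness. It does not need the assumption, made there, that $T(s)x\to x$ uniformly on bounded sets as $s\to0$.
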